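\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\trans}{^{\intercal}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\ep}{\hbox{ }\hfill$\Box$}

\newtheorem{Theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A short convergence proof for the deep backward scheme\\ for nonlinear PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error estimate of Hur\'e, Pham and Warin for their deep backward scheme DBDP1. The exact solution of the backward stochastic differential equation and the trained networks satisfy the same projected one-step relation up to a residual, and training minimizes the norm of this residual. The triangle and Cauchy--Schwarz inequalities then give one linear recursion, which controls the value and the gradient together. No stability, discretization or path regularity theorem for backward equations is used. The estimate is obtained under the original assumptions and in a slightly stronger form: the local errors add up in $L^2$-norm, with a constant that does not involve the dimension, and the time steps need not be of order $1/N$.
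\end{abstract}

\vspace{3mm}
\noindent{\bf Key words:} Deep backward dynamic programming, semi-linear PDEs, backward stochastic differential equations, error estimate, orthogonal projection.

\vspace{3mm}
\noindent{\bf MSC Classification:} 60H35, 65C30, 65M12.

\section{Introduction}

This note concerns the approximation by neural networks of the semi-linear partial differential equation (PDE)
\begin{equation}\label{PDE}
\left\{
\begin{aligned}
\partial_t u+\mu\cdot D_xu+\tfrac12\mathrm{Tr}\big(\sigma\sigma\trans D_x^2u\big)+f(\cdot,\cdot,u,\sigma\trans D_xu)&=0 &&\text{on }[0,T)\times\R^d,\\
u(T,\cdot)&=g &&\text{on }\R^d .
\end{aligned}
\right.
\end{equation}
The coefficients $\mu$ and $\sigma$ take values in $\R^d$ and $\R^{d\times d}$, and define the diffusion
\begin{equation}\label{SDE}
\Xc_t=x_0+\int_0^t\mu(s,\Xc_s)\diff s+\int_0^t\sigma(s,\Xc_s)\diff W_s,\qquad 0\le t\le T,
\end{equation}
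where $W$ is a $d$-dimensional Brownian motion with augmented filtration $(\Fc_t)_t$.

Many methods for \eqref{PDE} start from its representation by a backward stochastic differential equation (BSDE), whose time discretization was analyzed in \cite{BT04,Zha04}. The Deep BSDE method \cite{EHJ17} trains the networks of all dates at once. In the scheme DBDP1 of Hur\'e, Pham and Warin \cite{HPW20}, they are trained one date at a time, going backward. The main theorem of that paper \cite[Theorem 4.1]{HPW20} bounds the error of DBDP1 by time discretization terms and by the best approximation errors of the networks. We know of three approaches to estimates of this type.
\begin{itemize}
\item The original proof places, between the exact solution and the networks, a target given by one exact Euler step. It compares the solution with this target, and then the target with the networks through upper and lower bounds on the loss. The gradient is treated in a second pass, once the error on the value is known. Each of these comparisons needs its own weighted Young inequality. The same intermediate estimates are the starting point of \cite{OXW24}.
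\item One can instead compare the networks with the solution of the time-discretized BSDE, as in \cite{GPW22} for a multistep scheme and in \cite{CCF22} for Runge--Kutta schemes, which include DBDP1. The latter analysis is the most modular one we know. It rests on three separate results: a bound on the distance from a minimizer to its target, an $L^2$-stability estimate in the line of \cite{CC14}, and a convergence theorem for the time discretization.
\item A posteriori estimates bound the error of an arbitrary approximation by its residuals, see \cite{BS13,RSZ20}. Recently, \cite{WW26} propagated the local residuals of a different backward scheme by means of the contraction property of the projection onto the Brownian increment.
\end{itemize}

Our proof compares the networks directly with the solution of the BSDE, and has two simplifying features. First, the loss is, up to a constant, the squared norm of the very residual that drives the error. We therefore never estimate the distance from the trained networks to their targets, and we never introduce the solution of the discretized BSDE. Second, we propagate a norm instead of a squared norm. It contains the current error on the value and all the later errors on the gradient, and the term produced by the dependence of $f$ on the gradient cancels by the Cauchy--Schwarz inequality in $\R^2$. What remains is the scalar recursion
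\[
(1-\kappa\Delta t_i)\,s_i\le s_{i+1}+\rho_i ,
\]
where $\kappa$ is explicit and $\rho_i$ measures the residuals. There is no weighted Young inequality and no second pass for the gradient. From BSDE theory we use only the existence of a square integrable solution.

Several ingredients are borrowed. The least-squares interpretation of the Euler step appears in \cite{GLW05}, and the orthogonal splitting of the loss in \cite{HPW20}. The exact solution is viewed as a perturbed solution of the scheme in \cite{CC14}. Keeping a fraction of the gradient error next to the value error is familiar from the energy estimates of \cite{Zha04}. A recursion on norms is used in \cite[Theorem 4.3]{HPW20}, for the value alone and when $f$ does not depend on the gradient. Our contribution is the recursion for both components with a general Lipschitz driver, which we have not seen elsewhere, and the short proof that results from it.

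Section \ref{secNN} specifies what is required of the networks, and Section \ref{secalgo} recalls the scheme. The theorem is stated and proved in Section \ref{secconv}.

\section{Neural networks as trial functions}\label{secNN}

A feedforward network is a map $A_L\circ\varrho\circ A_{L-1}\circ\dots\circ\varrho\circ A_1$, where the $A_\ell$ are affine and the activation function $\varrho$ acts on each coordinate. Its parameters are the coefficients of the $A_\ell$. At the date $t_i$, the scheme uses two networks of fixed architecture,
\[
\Uc_i(\cdot;\xi):\R^d\to\R,\qquad \Zc_i(\cdot;\eta):\R^d\to\R^d .
\]
As in \cite[Theorem 4.1]{HPW20}, the parameters $\xi$ and $\eta$ vary independently, and we write $\theta=(\xi,\eta)$.

The architecture plays no role below. We only need the networks to be square integrable along the Euler scheme \eqref{Euler}. This is implicit in \cite{HPW20}, and holds whenever $\varrho$ grows at most linearly, as do the sigmoid, $\tanh$, ReLU and ELU.

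\section{The deep backward scheme for semi-linear PDEs}\label{secalgo}

The BSDE associated with \eqref{PDE} is
\begin{equation}\label{BSDE}
Y_t=g(\Xc_T)+\int_t^Tf(s,\Xc_s,Y_s,Z_s)\diff s-\int_t^TZ_s\trans\diff W_s,\qquad 0\le t\le T .
\end{equation}
For a smooth solution $u$, one has $Y_t=u(t,\Xc_t)$ and $Z_t=(\sigma\trans D_xu)(t,\Xc_t)$.

Let $\pi=\{0=t_0<\dots<t_N=T\}$ be a time grid, and put $\Delta t_i=t_{i+1}-t_i$, $|\pi|=\max_i\Delta t_i$ and $\Delta W_i=W_{t_{i+1}}-W_{t_i}$. The Euler scheme for \eqref{SDE} is
\begin{equation}\label{Euler}
X_{t_0}=x_0,\qquad X_{t_{i+1}}=X_{t_i}+\mu(t_i,X_{t_i})\Delta t_i+\sigma(t_i,X_{t_i})\Delta W_i ,
\end{equation}
and one forward Euler step for \eqref{BSDE}, started from $(y,z)$, gives
\begin{equation}\label{defF}
F_i(y,z):=y+z\trans\Delta W_i-f(t_i,X_{t_i},y,z)\Delta t_i .
\end{equation}
The scheme DBDP1 of \cite{HPW20} runs as follows.
\begin{itemize}
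\item Set $\widehat Y_N=g(X_T)$.
\item For $i=N-1,\dots,0$, take a minimizer $\theta_i^*=(\xi_i^*,\eta_i^*)$ of
\begin{equation}\label{loss}
L_i(\theta):=\E\big|\widehat Y_{i+1}-F_i\big(\Uc_i(X_{t_i};\xi),\Zc_i(X_{t_i};\eta)\big)\big|^2,
\end{equation}
and set $\widehat Y_i=\Uc_i(X_{t_i};\xi_i^*)$, $\widehat Z_i=\Zc_i(X_{t_i};\eta_i^*)$.
\end{itemize}
The definition presupposes that minimizers exist. Section \ref{secext} removes this requirement.

\section{Convergence analysis}\label{secconv}

We write $\|\cdot\|$ for the $L^2$-norm of a random variable or vector, and $\E_i$ for the conditional expectation given $\Fc_{t_i}$. Sums and maxima over $i$ run from $0$ to $N-1$. The letter $C$ denotes constants that depend only on $\mu,\sigma,f,g,x_0,T$.

\subsection{Convergence of DBDP1}

We work in the setting of \cite[Section 4.1]{HPW20}. The forward coefficients satisfy the usual conditions for the Euler scheme: for $\varphi=\mu,\sigma$,
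\[
|\varphi(t,x)-\varphi(t',x')|\le C\big(|x-x'|+(1+|x|)|t-t'|^{1/2}\big).
\]
They serve only to ensure the following classical facts \cite[Sections 4.5 and 10.2]{KP92}, which are also taken as given in \cite{HPW20}: $\sup_t\|\Xc_t\|<\infty$, each $X_{t_i}$ is square integrable, and
\begin{equation}\label{estEuler}
\|\Xc_t-X_{t_i}\|^2\le C|\pi|,\qquad t\in[t_i,t_{i+1}] .
\end{equation}
The assumption on the backward equation is the following.

\vspace{2mm}
\noindent{\bf (H1)} The function $g$ is measurable with at most linear growth, and there is $K>0$ such that, for all values of the arguments,
\[
|f(t,x,y,z)-f(t',x',y',z')|\le K\big(|t-t'|^{1/2}+|x-x'|+|y-y'|+|z-z'|\big).
\]

Under {\bf (H1)}, equation \eqref{BSDE} has a unique adapted solution with $\int_0^T(\|Y_t\|^2+\|Z_t\|^2)\diff t<\infty$, see \cite{PP90}. The process $f_t:=f(t,\Xc_t,Y_t,Z_t)$ then satisfies $\int_0^T\|f_t\|^2\diff t<\infty$.

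The analysis of \cite{HPW20} is carried out for $|\pi|$ small enough. We make this explicit:
\begin{equation}\label{mesh}
\kappa|\pi|\le\tfrac12,\qquad\text{where }\kappa:=K+2K^2 .
\end{equation}
In particular $K\Delta t_i\le\frac12$ and $K\sqrt{\Delta t_i}\le\frac12$.

We now recall the quantities that enter the estimate. The $L^2$-regularity of $Z$ is
\[
\eps^Z(\pi):=\sum_i\int_{t_i}^{t_{i+1}}\|Z_t-\bar Z_{t_i}\|^2\diff t,\qquad
\bar Z_{t_i}:=\frac1{\Delta t_i}\E_i\Big[\int_{t_i}^{t_{i+1}}Z_t\diff t\Big].
\]
The targets of the two networks at the date $t_i$ are defined by
\begin{equation}\label{target}
G_i=\frac1{\Delta t_i}\E_i\big[\widehat Y_{i+1}\Delta W_i\big],\qquad
V_i=\E_i\big[\widehat Y_{i+1}\big]+f(t_i,X_{t_i},V_i,G_i)\Delta t_i .
\end{equation}
The second equation has a unique solution in $L^2(\Fc_{t_i})$ because $K\Delta t_i<1$. The targets $V_i$ and $G_i$ are the variables written $\hat v_i(X_{t_i})$ and $\overline{\hat z_i}(X_{t_i})$ in \cite{HPW20}. Their best approximation errors are
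\[
\eps_i^{\Nc,v}:=\inf_\xi\|V_i-\Uc_i(X_{t_i};\xi)\|^2,\qquad
\eps_i^{\Nc,z}:=\inf_\eta\|G_i-\Zc_i(X_{t_i};\eta)\|^2,
\]
and we combine them into
\[
e_i:=\sqrt{\eps_i^{\Nc,v}}+\sqrt{\Delta t_i\,\eps_i^{\Nc,z}} .
\]
Finally, the squared error of the scheme is
\[
\Ec:=\max_i\|Y_{t_i}-\widehat Y_i\|^2+\sum_i\int_{t_i}^{t_{i+1}}\|Z_t-\widehat Z_i\|^2\diff t .
\]

\begin{Theorem}\label{main}\emph{(Consistency of DBDP1)}
Assume {\bf (H1)}. There is a constant $C$, independent of the grid and of the networks, such that for every grid satisfying \eqref{mesh},
\begin{equation}\label{strong}
\Ec\le C\Big(\E|g(\Xc_T)-g(X_T)|^2+|\pi|+\eps^Z(\pi)\Big)+36\exp(4\kappa T)\Big(\sum_ie_i\Big)^2 .
\end{equation}
In particular, with a possibly larger $C$,
\begin{equation}\label{HPW}
\Ec\le C\Big(\E|g(\Xc_T)-g(X_T)|^2+|\pi|+\eps^Z(\pi)+\sum_i\big(N\eps_i^{\Nc,v}+\eps_i^{\Nc,z}\big)\Big).
\end{equation}
\end{Theorem}

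\begin{Remark}
Estimate \eqref{HPW} is \cite[Theorem 4.1]{HPW20}, without the standing hypothesis made there that $N|\pi|$ is bounded. The network term in \eqref{strong} saves a factor of order $N$ when the errors $\eps_i^{\Nc,v}$ dominate and are concentrated on a few dates. It has the same order as in \eqref{HPW} on a uniform grid with evenly spread errors. Its constant involves only $K$ and $T$, whereas the original proof produces a Gronwall factor exponential in $d$. The constant in front of $|\pi|$ may still depend on $d$. \ep
\end{Remark}

\noindent{\bf Proof of Theorem \ref{main}.}
For a given $i$, let $(y,z)$ and $(y',z')$ range over the square integrable $\Fc_{t_i}$-measurable pairs with values in $\R\times\R^d$. Let $\Hc_i$ be the space of the variables $y+z\trans\Delta W_i$. The orthogonal projection of $L^2$ onto $\Hc_i$ is
\begin{equation}\label{proj}
P_i\chi=\E_i[\chi]+\frac1{\Delta t_i}\E_i[\chi\Delta W_i]\trans\Delta W_i ,
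\end{equation}
since this variable lies in $\Hc_i$ and satisfies $\E_i[\chi-P_i\chi]=0$ and $\E_i[(\chi-P_i\chi)\Delta W_i]=0$. By {\bf (H1)}, $F_i(y,z)$ belongs to $\Hc_i$. As $\|y+z\trans\Delta W_i\|^2=\|y\|^2+\Delta t_i\|z\|^2$, the triangle inequality in \eqref{defF} gives
\begin{equation}\label{iso}
\Big|\,\|F_i(y,z)-F_i(y',z')\|-\sqrt{\|y-y'\|^2+\Delta t_i\|z-z'\|^2}\,\Big|
\le K\Delta t_i\big(\|y-y'\|+\|z-z'\|\big).
\end{equation}
Define the residuals of the networks and of the exact solution by
\begin{equation}\label{res}
\widehat R_i:=P_i\widehat Y_{i+1}-F_i(\widehat Y_i,\widehat Z_i),\qquad
R_i:=P_iY_{t_{i+1}}-F_i(Y_{t_i},\bar Z_{t_i}).
\end{equation}

\vspace{1mm}
\noindent{\it Step 1: the residual of the networks.}
Since $F_i$ takes its values in $\Hc_i$, Pythagoras' theorem gives
\begin{equation}\label{split}
L_i(\theta)=\|\widehat Y_{i+1}-P_i\widehat Y_{i+1}\|^2
+\big\|P_i\widehat Y_{i+1}-F_i\big(\Uc_i(X_{t_i};\xi),\Zc_i(X_{t_i};\eta)\big)\big\|^2 .
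\end{equation}
The first term does not depend on $\theta$, so $\|\widehat R_i\|^2$ is the minimum of the second. Moreover $P_i\widehat Y_{i+1}=F_i(V_i,G_i)$ by \eqref{target} and \eqref{proj}. Hence, by \eqref{iso} and \eqref{mesh},
\begin{equation}\label{resnet}
\|\widehat R_i\|\le2\inf_\theta\Big(\|V_i-\Uc_i(X_{t_i};\xi)\|+\sqrt{\Delta t_i}\,\|G_i-\Zc_i(X_{t_i};\eta)\|\Big)=2e_i .
\end{equation}

\vspace{1mm}
\noindent{\it Step 2: the residual of the exact solution.}
By \eqref{proj} and the It\^o isometry, $P_i$ maps $\int_{t_i}^{t_{i+1}}Z_t\trans\diff W_t$ to $\bar Z_{t_i}\trans\Delta W_i$. Applying $P_i$ to \eqref{BSDE}, written between $t_i$ and $t_{i+1}$, we get
\[
R_i=P_i\int_{t_i}^{t_{i+1}}\big(f(t_i,X_{t_i},Y_{t_i},\bar Z_{t_i})-f_t\big)\diff t .
\]
As $P_i$ does not increase norms, the Cauchy--Schwarz inequality on $[0,T]$ and {\bf (H1)} yield
\[
\Big(\sum_i\|R_i\|\Big)^2\le4K^2T\sum_i\int_{t_i}^{t_{i+1}}\Big(|\pi|+\|\Xc_t-X_{t_i}\|^2+\|Y_t-Y_{t_i}\|^2+\|Z_t-\bar Z_{t_i}\|^2\Big)\diff t .
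\]
By \eqref{BSDE}, $\|Y_t-Y_{t_i}\|^2\le2\int_{t_i}^{t_{i+1}}(T\|f_s\|^2+\|Z_s\|^2)\diff s$ for $t\in[t_i,t_{i+1}]$. The terms in $Y$ thus add up to at most $2|\pi|\int_0^T(T\|f_s\|^2+\|Z_s\|^2)\diff s$. Together with \eqref{estEuler}, this gives
\begin{equation}\label{resexact}
\Big(\sum_i\|R_i\|\Big)^2\le C\big(|\pi|+\eps^Z(\pi)\big).
\end{equation}

\vspace{1mm}
\noindent{\it Step 3: the recursion.}
Set $\rho_i=\|R_i\|+\|\widehat R_i\|$ and
\[
a_i=\|Y_{t_i}-\widehat Y_i\|,\qquad
b_i=\sqrt{\Delta t_i}\,\|\bar Z_{t_i}-\widehat Z_i\|,\qquad
s_i=\Big(a_i^2+\frac12\sum_{j=i}^{N-1}b_j^2\Big)^{1/2},
\]
with $s_N=a_N=\|g(\Xc_T)-g(X_T)\|$. By \eqref{res},
\[
F_i(Y_{t_i},\bar Z_{t_i})-F_i(\widehat Y_i,\widehat Z_i)=P_i\big(Y_{t_{i+1}}-\widehat Y_{i+1}\big)-R_i+\widehat R_i .
\]
The right-hand side has norm at most $a_{i+1}+\rho_i$, so \eqref{iso} gives
\[
\sqrt{a_i^2+b_i^2}\le a_{i+1}+\rho_i+K\Delta t_i\,a_i+K\sqrt{\Delta t_i}\,b_i .
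\]
Apply to both sides the function $x\mapsto(x^2+\frac12\sum_{j>i}b_j^2)^{1/2}$. It is nondecreasing and $1$-Lipschitz on $[0,\infty)$, and it maps $a_{i+1}$ to $s_{i+1}$. Therefore
\begin{equation}\label{up}
\sqrt{s_i^2+\tfrac12b_i^2}\le s_{i+1}+\rho_i+K\Delta t_i\,a_i+K\sqrt{\Delta t_i}\,b_i .
\end{equation}
The left-hand side is the length of $(s_i,b_i/\sqrt2)\in\R^2$. Taking the scalar product of this vector with the unit vector $(\sqrt{1-2K^2\Delta t_i},\,K\sqrt{2\Delta t_i})$, we find
\begin{equation}\label{low}
\sqrt{s_i^2+\tfrac12b_i^2}\ge\sqrt{1-2K^2\Delta t_i}\;s_i+K\sqrt{\Delta t_i}\,b_i .
\end{equation}
The terms $K\sqrt{\Delta t_i}\,b_i$ in \eqref{up} and \eqref{low} cancel. Since $a_i\le s_i$ and $\sqrt{1-x}\ge1-x$ on $[0,1]$, we are left with
\begin{equation}\label{rec}
(1-\kappa\Delta t_i)\,s_i\le s_{i+1}+\rho_i .
\end{equation}
As $(1-x)^{-1}\le\exp(2x)$ on $[0,\frac12]$, iteration gives $\max_is_i\le\exp(2\kappa T)\,(a_N+\sum_i\rho_i)$.

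To conclude, expand the square of $Z_t-\widehat Z_i=(Z_t-\bar Z_{t_i})+(\bar Z_{t_i}-\widehat Z_i)$ in $\Ec$. The cross term vanishes because $\E_i[\int_{t_i}^{t_{i+1}}(Z_t-\bar Z_{t_i})\diff t]=0$. Using $a_i\le s_i$ and $\sum_ib_i^2\le2s_0^2$, we obtain
\begin{align*}
\Ec&=\eps^Z(\pi)+\max_ia_i^2+\sum_ib_i^2\;\le\;\eps^Z(\pi)+3\max_is_i^2\\
&\le\eps^Z(\pi)+9\exp(4\kappa T)\Big[a_N^2+\Big(\sum_i\|R_i\|\Big)^2+\Big(\sum_i\|\widehat R_i\|\Big)^2\Big].
\end{align*}
With \eqref{resnet} and \eqref{resexact}, this is \eqref{strong}. Estimate \eqref{HPW} follows, since by the Cauchy--Schwarz inequality $(\sum_ie_i)^2\le2N\sum_i\eps_i^{\Nc,v}+2T\sum_i\eps_i^{\Nc,z}$. \ep

\begin{Remark}
Condition \eqref{mesh} loses nothing with respect to \cite{HPW20}: Step 5 of the proof given there requires $(24dK^2+\frac32)|\pi|\le\frac12$, which is more restrictive. Some condition on the mesh is necessary. Take $T=1$, $f(t,x,y,z)=y$, $g=1$ and $|\pi|<1$. Constants are networks, so every term on the right of \eqref{HPW} other than $|\pi|$ vanishes. Yet $\widehat Y_0=\prod_i(1-\Delta t_i)^{-1}$ tends to infinity as $|\pi|\to1$. \ep
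\end{Remark}

\begin{Remark}
The proof in \cite{HPW20} invokes the bound $\max_i\E[\sup_{t\in[t_i,t_{i+1}]}|Y_t-Y_{t_i}|^2]=O(|\pi|)$. This holds for Lipschitz $g$, but can fail under {\bf (H1)} alone. For $d=1$, $\Xc=W$, $f=0$ and $g=\mathbf 1_{(0,\infty)}$, and with $\Phi$ the standard normal distribution function,
\[
\|Y_T-Y_{T-h}\|^2=\E\big[\Phi(W_{T-h}/\sqrt h)\,\Phi(-W_{T-h}/\sqrt h)\big]\ge\Phi(1)\Phi(-1)\,\mathbb P\big(|W_{T-h}|\le\sqrt h\big),
\]
and the last expression is of order $\sqrt h$. The theorem is not affected, since only the time-integrated bound proved in Step 2 is needed. \ep
\end{Remark}

\subsection{Extension to inexact minimization and shared parameters}\label{secext}

Steps 2 and 3 apply to any adapted square integrable sequence $(\widehat Y_i,\widehat Z_i)$ with $\widehat Y_N=g(X_T)$. The training procedure enters only through \eqref{resnet}, which has two consequences.
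\begin{itemize}
\item Suppose only that $L_i(\theta_i^*)\le\inf_\theta L_i(\theta)+\delta_i$ for some $\delta_i\ge0$. Then \eqref{split} gives $\|\widehat R_i\|^2\le4e_i^2+\delta_i$, so \eqref{strong} holds with $e_i+\frac12\sqrt{\delta_i}$ in place of $e_i$. Minimizers need not exist.
\item The independence of $\xi$ and $\eta$ is used only for the last equality in \eqref{resnet}. If both approximations depend on a common parameter $\theta$, then \eqref{strong} holds with $e_i$ replaced by the joint infimum in \eqref{resnet}.
\end{itemize}
The second case includes the scheme DBDP2 of \cite{HPW20}, in which $\Zc_i$ is obtained by differentiating $\Uc_i$. The companion results \cite[Theorems 4.2--4.4]{HPW20} involve further ingredients, namely a comparison of $G_i$ with the gradient of the value target and the time discretization of reflected BSDEs, and are not reproved here.

\end{document}
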